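# Conflict Tests for Category Trees with Several Branches per Item

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A category tree should contain the item sets that users look for, while placing each item on few branches. When one branch per item is allowed, a family of sets can be represented exactly as soon as no two of them conflict. We ask what the absence of small conflicts guarantees when several branches are allowed.

For exact representation, we give an asymptotically tight answer. Fix $r\ge2$ and $k>r$, and suppose that every $k$ of the $n$ input sets fit in a tree with $r$ branches per item. Then the whole input needs $\Theta(\log n/\log\log n)$ branches per item in the worst case, and a tree meeting this bound can be found in polynomial time. For arbitrary inputs, we construct one tree that places every item on at most $O(\log n)$ times the number of branches that this item alone requires, which is also tight. Finally, whether two branches suffice is decidable in polynomial time, whereas from three branches onward the problem inherits the hardness of approximate graph coloring with constantly many colors.

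## 1 INTRODUCTION

E-commerce platforms limit the number of branches of the category tree on which a product may appear. Avron, Gershtein, Guy, Milo and Novgorodov [2] modeled the resulting task: given candidate categories, such as result sets of search queries, build a tree that matches as many as possible within this limit. Their main algorithm lists *conflicts*, which are small groups of candidates that no valid tree can match together. It then selects a conflict-free subfamily and builds a tree for it.

For exact matches and one branch per item, the last step loses nothing, since sets that are pairwise nested or disjoint already form a tree. However, platforms also sell a second listing. The algorithm of [2] therefore supports larger bounds, for which it tests conflicts of higher order. This raises a question that, to our knowledge, has not been studied: *if an input passes such a test, how many branches per item does it really need?*

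*Example 1.1.* A store has three shirts: a black Nike shirt, a black long-sleeved shirt, and a long-sleeved Nike shirt. No shirt has all three properties. The candidates are "black shirts", "Nike shirts", "long-sleeved shirts", "sportswear" and "sale". The last two contain all the shirts, and neither contains the other.

For any one shirt, two branches suffice: one of its small categories goes under "sportswear" and the other under "sale". But three small categories cannot be pairwise separated by two parents, so some shirt needs three branches.

We show that this effect accumulates without limit, though slowly. An input that passes a conflict test of any fixed order for two branches may need $\Omega(\log n/\log\log n)$ branches (Section 2). Our main technical result is the matching upper bound, for every fixed bound $r$ and every test of order greater than $r$ (Section 4).

The upper bound relies on a simultaneous version of Dilworth's theorem (Section 3). That theorem also yields, for every input, a tree within a factor $O(\log n)$ of optimal for all items at once. Moreover, with logarithmically more branches, one can nearly attain the optimal score of the Exact variant of [2]. For two branches, we replace the enumeration of conflicts by a complete polynomial-time test.

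## 2 MODEL

We define the problem, restate it for partial orders, and prove the lower bounds. Logarithms are to base 2 unless marked otherwise.

### 2.1 Formal Setting

**Input.** The input is a family $Q$ of $n$ distinct nonempty sets, whose union is a universe $U$ of $m$ items. We write $Q_u=\{q\in Q:u\in q\}$.

**Solution space.** A *category tree* is a rooted tree whose nodes, the categories, are subsets of $U$. The root is $U$, and every category is contained in its parent. The *load* of an item $u$ is the number of categories that contain $u$ and have no child containing $u$. This is the number of branches that $u$ occupies.

A tree *covers* a set if that set is one of its categories, as in the Exact variant of [2]. Let $\beta(Q)$ be the smallest maximum load of a tree covering all of $Q$. An exact match has similarity 1, so our trees also cover $Q$ in the other variants of [2]. Our lower bounds concern only the Exact variant.

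**Conflicts.** A *conflict of order $k$ for the bound $r$* is a family of $k$ input sets that no tree with all loads at most $r$ covers.

The *width* of a partial order (poset) is the size of its largest antichain. Let $w(u)$ be the width of $Q_u$ under inclusion, and let $w(Q)=\max_u w(u)$. Every tree covering $Q$ gives $u$ load at least $w(u)$. By Dilworth's theorem [5], this is attainable for any single item.

Our main result is the following.

**THEOREM 2.1.** *Fix integers $r\ge2$ and $k>r$. Among inputs of $n$ sets with no conflict of order at most $k$ for the bound $r$, the largest value of $\beta(Q)$ is $\Theta(\log n/\log\log n)$. A tree meeting the upper bound can be computed in deterministic polynomial time.*

Any $r+1$ pairwise incomparable sets that share an item form a conflict, so these inputs satisfy $w(Q)\le r$. Thus Theorem 2.1 follows from Corollary 2.4 and Theorem 4.1 below.

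### 2.2 Parent Maps

Let $P$ be a finite poset. An *up-set* is a subset closed under passing to larger elements. The up-set ${\uparrow}x=\{y:y\ge x\}$ is *principal*. An up-set of width at most $w$ is the union of at most $w$ principal up-sets, one for each of its minimal elements.

A *parent map* is a partial function $p:P\to P$ with $p(x)>x$. The *leaves* of an up-set $F$ are the elements of $F\setminus p(F)$, and $\ell_p(F)$ is their number. This is the branching formulation of [14].

**LEMMA 2.2.**

(a) *Every parent map $p$ on $Q$ yields a tree covering $Q$ with loads $\ell_p(Q_u)$. Conversely, every tree covering $Q$ yields a parent map for which each $\ell_p(Q_u)$ is at most the load of $u$.*

(b) *On up-sets, $\ell_p$ is monotone and subadditive.*

(c) *If $P$ is partitioned into subposets, each with a parent map, then the leaf counts of the combined map are the sums of those of the parts.*

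(d) *If all principal up-sets are chains, then mapping each non-maximal element to the least element above it gives one leaf in every nonempty up-set that is a chain.*

*Proof.* For (a), attach each $q$ to $p(q)$, or to the root if $p(q)$ is undefined. Conversely, choose one node for each input set, and let $p$ point to the nearest chosen proper ancestor. No leaf of $Q_u$ is then a tree ancestor of another, so the leaves lie on distinct branches of $u$.

For (b), call $\{x,p(x),p(p(x)),\dots\}$ a *path*. The paths starting at the leaves of $F$ have union $F$, and a path inside $F$ contains at most one leaf. Hence $\ell_p(F)$ is the least number of paths with union $F$. This gives subadditivity. It also gives monotonicity, since a path meets an up-set in a path or not at all.

Parts (c) and (d) follow from the definitions. ∎

To construct an input, it suffices to give a poset and a collection of nonempty up-sets that includes the principal ones. We take these up-sets as the items, and represent $x$ by the set of items containing it. The principal up-sets ensure that inclusion coincides with the given order.

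### 2.3 Lower Bounds and Hardness

The first construction iterates Example 1.1.

**LEMMA 2.3.** *Let $G=(V,E)$ be a nonempty graph without isolated vertices, and let $h\ge1$. There is an input $Q$ of at most $|V|^{2h}$ sets, constructible in time $|V|^{O(h)}$, with $w(Q)=2$ and*
$$\min\{\chi(G),h+1\}\le\beta(Q)\le\chi(G).$$
*If $G$ has girth greater than $k$, then $Q$ has no conflict of order at most $k$ for the bound 2.*

*Proof.* The elements are the pairs $(\sigma,v)$, where $v\in V$ and $\sigma$ is a sequence of fewer than $h$ edges. For $\sigma=(e_1,\dots,e_j)$ with $j\le h$, let
$$F_\sigma=\{((e_1,\dots,e_{i-1}),v):1\le i\le j,\ v\in e_i\}.$$
The elements strictly above $(\sigma,v)$ are those of $F_\sigma$. The items are the nonempty sets $F_\sigma$ and the principal up-sets.

Two incomparable elements share an item exactly when they are $(\sigma,v)$ and $(\sigma,v')$ with $vv'\in E$. Thus $w(Q)=2$, and the graph of such pairs is a disjoint union of copies of $G$. By Lemma 2.2(c,d), a subfamily on which this graph is $c$-colorable can be covered with loads at most $c$. This proves the upper bound. It also proves the last claim, since in that case any $k$ elements induce a forest.

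Now fix a parent map $p$. We show by induction on $1\le j\le h$ that some $\sigma$ of length $j$ has $\ell_p(F_\sigma)\ge\min\{\chi(G),j+1\}$. For $j=1$ there are two leaves. If $\ell_p(F_\sigma)\ge\chi(G)$, any extension of $\sigma$ works, by monotonicity.

Otherwise, for an edge $e=vv'$, let $a_e$ count the distinct leaves of $F_\sigma$ among $p(\sigma,v)$ and $p(\sigma,v')$. Then
$$\ell_p(F_{\sigma e})=\ell_p(F_\sigma)+2-a_e.$$
If $a_e=2$ for all $e$, then $v\mapsto p(\sigma,v)$ properly colors $G$ with fewer than $\chi(G)$ colors. Hence some edge increases the number of leaves. ∎

**COROLLARY 2.4.** *For every fixed $k$ and all large $n$, some input of $n$ sets has no conflict of order at most $k$ for the bound 2, yet has $\beta(Q)=\Omega(\log n/\log\log n)$.*

*Proof.* Erdős [6] showed that there are graphs on $h^{O(k)}$ vertices with girth greater than $k$ and chromatic number greater than $h$. Lemma 2.3 then gives $h^{O(kh)}$ sets with $\beta(Q)>h$. Choose $h$ as large as $n$ allows, and pad the input with singletons of new items. ∎

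**COROLLARY 2.5.** *For constants $3\le a\le c$, distinguishing $\chi(G)\le a$ from $\chi(G)>c$ reduces in polynomial time to distinguishing $\beta(Q)\le a$ from $\beta(Q)>c$ on inputs with $w(Q)=2$.*

*Proof.* Take $h=c$ in Lemma 2.3. ∎

In particular, deciding whether $\beta(Q)\le3$ is NP-complete on these inputs. The coloring problem is NP-hard for $a\ge4$ and $c=\binom a{\lfloor a/2\rfloor}-1$ [21], so $\beta$ has no constant-factor approximation unless P = NP. A recent preprint [18] states NP-hardness for $a=3$ and every constant $c\ge3$. Given that result, it is NP-hard to distinguish three branches from any constant number.

When the width is unbounded, the loss can be fully logarithmic.

**THEOREM 2.6.** *For infinitely many $n$, some input of $n$ sets has $\beta(Q)=\Omega(w(Q)\log n)$.*

*Proof.* Let $N$ be a multiple of 4, and let $d$ be the Hamming distance on $\{0,1\}^N$. For every center $c\in\{0,1\}^N$ and integer radius $0\le\rho\le N/4$, take $M_\rho=\lceil2^N/\binom N\rho\rceil$ elements of *type* $(c,\rho)$. An element of type $(c,\rho)$ is below one of type $(c',\rho')$ when $\rho<\rho'$ and $d(c,c')\le\rho'-\rho$.

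For a point $u$, the elements with $d(u,c)\le\rho$ form an up-set $F_u$. The items are these up-sets and the principal ones, each of which lies in some $F_u$. Up to $N/4$, consecutive binomial coefficients grow by a factor of at least 3. Therefore
$$M_{j+g}\le 2^{N+1}3^{-g}\Big/\binom Nj\qquad(j+g\le N/4),\tag{1}$$
and in particular $n\le3\cdot4^N$.

Consider an antichain in $F_u$, and those of its elements with $\rho-d(u,c)=g$. Identify each center with the set of coordinates where it differs from $u$. None of these sets properly contains another. The LYM inequality [17] gives $\sum_c1/\binom N{d(u,c)}\le1$, where the sum is over the distinct centers. By (1), there are at most $2^{N+1}3^{-g}$ such elements. Summing over $g$ gives $w(Q)\le3\cdot2^N$.

Now fix a parent map. An element $y$ of type $(c',\rho')$ has $\binom N{\rho'}$ *boundary points*, those at distance exactly $\rho'$ from $c'$. For a boundary point $u$, the element $y$ is a leaf of $F_u$ unless some child $x$ of $y$ lies in $F_u$. If such a child has type $(c,\rho)$, then
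$$\rho'=d(u,c')\le d(u,c)+d(c,c')\le\rho+(\rho'-\rho).$$
Equality forces $d(u,c)=\rho$ and $c\ne c'$, and $u$ must agree with $c$ wherever $c$ and $c'$ differ. So $x$ accounts for at most $\binom{N-1}\rho=(1-\rho/N)\binom N\rho$ boundary points of its parent. Writing $\rho_x$ for the radius of $x$, we obtain
$$\sum_u\ell_p(F_u)\ \ge\ \sum_x\frac{\rho_x}N\binom N{\rho_x}\ \ge\ 4^N\sum_{\rho=0}^{N/4}\frac\rho N\ \ge\ \frac{4^NN}{32}.$$
Some item thus has load at least $2^NN/32\ge w(Q)N/96$. ∎

## 3 CHAIN-BASED ALGORITHMS

We begin with two branches per item, where an exact test is available. We then treat arbitrary inputs, and finally weighted ones.

### 3.1 Two Branches

By Corollary 2.4, no conflict test of fixed order recognizes the inputs that fit in two branches. Nevertheless, they can be recognized efficiently.

**THEOREM 3.1.** *Given bounds $b(u)\in\{1,2\}$, one can decide in polynomial time whether some tree covers $Q$ with every load at most $b(u)$, and construct such a tree if it exists.*

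*Proof.* Reject unless $w(u)\le b(u)$ for all $u$. Call $x\in Q$ *linear* if ${\uparrow}x$ is a chain.

**Forks.** From an up-set of width 2, repeatedly delete the greatest element while there is one. The deleted chain is the *trunk*. The remainder has exactly two maximal elements, which form the *fork*.

Let $w(u)=2$, let $\{c,d\}$ be the fork of $Q_u$, and let $x\in Q_u$ lie outside the trunk. If $x\not\le d$, then all non-trunk elements of ${\uparrow}x$ are incomparable with $d$. They therefore form a chain, and $x$ is linear. The same holds if $x\not\le c$. Thus $x$ is nonlinear exactly when it is below both $c$ and $d$. In that case ${\uparrow}x$ has the same trunk and fork as $Q_u$, so these do not depend on the choice of $u\in x$.

**Constraints.** Give every nonlinear set a two-valued variable, its *side*, ranging over its fork. Within $Q_u$, the side of a linear non-trunk set is the unique member of the fork containing it. We require:

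> (∗) For every $u$ with $w(u)=2$, incomparable members of $Q_u$ have different sides.

This is an instance of 2-SAT. We show that it is satisfiable exactly when the tree exists.

**Necessity.** Take a parent map obeying the bounds. If $w(u)=2$, then two paths cover $Q_u$, one through $c$ and one through $d$. The path starting at a non-trunk set passes through exactly one of $c,d$, and we take this as its side. Members of $Q_u$ with the same side lie on a common path, so (∗) holds.

**Sufficiency.** Map each linear set to its least proper superset, if there is one. Map each nonlinear $x$ with side $c$ to its least proper superset with side $c$. These supersets do not depend on $u\in x$, they include $c$, and they form a chain by (∗).

If $w(u)=1$, then $Q_u$ is a single path. If $w(u)=2$, the members of $Q_u$ with side $c$ form a chain, in which every set other than $c$ is mapped to the next one. For nonlinear sets this holds by definition. For a linear set it holds because its least proper superset is linear and contained in $c$. The path then continues from $c$ through the whole trunk. The same applies to $d$, so two paths cover $Q_u$. ∎

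### 3.2 General Inputs

**THEOREM 3.2.** *A deterministic polynomial-time algorithm covers any input $Q$ by a tree in which every item $u$ has load at most $(2.4\log n+5)\,w(u)$.*

By Theorem 2.6, the factor is optimal up to a constant. The tree consists of chains attached to the root, and the following lemma supplies them.

**LEMMA 3.3.** *Let $P$ be a poset of width at most $\omega$, and let $\Lambda=\lceil2+2\ln\omega\rceil$. Let $F_1,\dots,F_J$ be up-sets of widths $w_1,\dots,w_J$, and let $e_j\ge0$ be integers with $\sum_j2^{-e_j}\le1$. Then $P$ has a partition into the minimum number of chains such that each $F_j$ meets at most $\Lambda w_j+e_j$ of them. It can be found in time polynomial in $|P|$, $J$ and $\max_je_j$.*

*Proof.* A chain meets an up-set exactly when its top element lies in it, so only the tops matter.

**The matroid of tops.** Form the bipartite graph on two copies of $P$ that joins left $x$ to right $y$ when $x<y$. Its matchings correspond to chain partitions, and the unmatched left vertices are the tops [9]. The matchable sets of left vertices form a transversal matroid. The top sets of minimum chain partitions are therefore the bases of its dual, and we simply call them *bases*.

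**A good base on average.** We claim that for any $\varphi_j\ge0$, some base $B'$ satisfies
$$\sum_j\varphi_j|B'\cap F_j|\le(1+\ln\omega)Z,\qquad\text{where }Z=\sum_j\varphi_jw_j.\tag{2}$$
Let $\pi(x)=\sum_{j:x\in F_j}\varphi_j$. The sets $L_t=\{x:\pi(x)>t\}$ are nested up-sets. Edges from the left copy of $L_t$ end in its right copy. By Dilworth's theorem, its rank in the transversal matroid is thus $|L_t|-\operatorname{width}(L_t)$. Extend an independent set greedily along these nested sets, and then to all of $P$. Its complement is a base $B'$ with $|B'\cap L_t|=\operatorname{width}(L_t)$ for every $t$.

Any antichain $A$ has $\sum_{x\in A}\pi(x)=\sum_j\varphi_j|A\cap F_j|\le Z$. Hence $\operatorname{width}(L_t)\le\min\{\omega,Z/t\}$, and $L_t$ is empty for $t\ge Z$. The left side of (2) equals $\int_0^Z|B'\cap L_t|\,dt$, which proves the claim.

**Local search.** For a base $B$, put
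$$t_j=|B\cap F_j|-\Lambda w_j,\qquad\varphi_j=2^{t_j-e_j},\qquad\Phi=\sum_j\varphi_j.$$
Start from any base. While $\Phi\ge2$, move to the base of least $\Phi$ that is obtainable by exchanging one element. On termination every $\varphi_j<2$, so $t_j\le e_j$, as required.

Suppose that $\Phi\ge2$, and take $B'$ from (2). By Brualdi's exchange theorem [4], there is a bijection $f:B\to B'$ such that every $B-x+f(x)$ is a base. This exchange multiplies $\varphi_j$ by at most $1+\mathbf 1[f(x)\in F_j]-\frac12\mathbf 1[x\in F_j]$. Summed over $x\in B$, the changes in $\Phi$ are therefore at most
$$\sum_j\varphi_j\Big(|B'\cap F_j|-\tfrac12|B\cap F_j|\Big)\le-\tfrac12\sum_j\varphi_jt_j\le-\tfrac12(\Phi-1)\le-\Phi/4.$$
The middle inequality uses $t2^t\ge2^t-1$, valid for all integers $t$, and $\sum_j2^{-e_j}\le1$. Thus each step multiplies $\Phi$ by at most $1-1/(4|P|)$. Initially $\Phi\le2^{|P|}$, so there are $O(|P|^2)$ steps. ∎

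*Proof of Theorem 3.2.* Apply the lemma to the distinct up-sets $Q_u$, with $\omega=n$. If $Q_u$ has $i\le w(u)$ minimal elements, give it the exponent $i\lceil\log2n\rceil$. An up-set is determined by its minimal elements, so
$$\sum_j2^{-e_j}\le\sum_{i\ge1}\binom ni(2n)^{-i}\le\sqrt e-1<1.$$
Attach every chain to the root. The load of $u$ is the number of chains meeting $Q_u$. This is at most $(\Lambda+\lceil\log2n\rceil)w(u)\le(2.4\log n+5)w(u)$. ∎

The same argument applies to all up-sets of any poset. Hence every $n$-element poset has a minimum chain partition in which each up-set of width $w$ meets at most $(2.4\log n+5)w$ chains.

### 3.3 Weighted Inputs

In [2], the sets have nonnegative weights $W(q)$, and the score of a tree is the weight it covers. Let $\mathrm{OPT}$ be the best score under given integer bounds $b(u)\ge1$. Already for $b\equiv1$, this problem contains Maximum Independent Set: represent each vertex by its incident edges and a private item. Additional branches remove this obstacle.

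**COROLLARY 3.4.** *For every fixed $0<\varepsilon<1$, a randomized polynomial-time algorithm returns a tree of expected score at least $(1-\varepsilon)\mathrm{OPT}$, in which every item $u$ has load $O(b(u)\log 2n+\log m)$.*

*Proof.* Let $L=\lceil2.4\log n+5\rceil$, and introduce a variable $y_C\ge0$ for each chain $C$ of $Q$. Maximize $\sum_qW(q)x_q$ subject to
$$0\le x_q\le1,\qquad x_q\le\sum_{C\ni q}y_C,\qquad\sum_{C:\,C\cap Q_u\ne\emptyset}y_C\le Lb(u).$$
Chains are paths in the acyclic containment graph, and the last sum is the flow that ends in $Q_u$. So the program can be written with polynomially many flow variables, and its solution decomposes into polynomially many chains. An optimal covered subfamily has width at most $b(u)$ at each $u$. Its chain partition from Theorem 3.2 shows that the value of the program is at least $\mathrm{OPT}$.

Select each chain independently with probability $\min\{1,\lambda y_C\}$, where $\lambda=\lceil\ln(2/\varepsilon)\rceil$. Remove repeated sets and attach the chains to the root. A set $q$ is covered with probability at least $1-e^{-\lambda x_q}\ge(1-\varepsilon/2)x_q$.

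The number $Z_u$ of selected chains meeting $Q_u$ satisfies $\mathbb E[2^{Z_u}]\le e^{\lambda Lb(u)}$. By Markov's inequality, the probability that some $Z_u$ exceeds $2\lambda Lb(u)+\log(2nm/\varepsilon)$ is at most $\varepsilon/(2n)$. In that event, return the root alone. The total weight is at most $n\cdot\mathrm{OPT}$, so this costs at most $\varepsilon\,\mathrm{OPT}/2$ in expectation. ∎

## 4 HASHING-BASED ALGORITHM

We now prove the upper bound of Theorem 2.1.

**THEOREM 4.1.** *For every fixed $w$, a deterministic polynomial-time algorithm covers any input with $w(Q)\le w$ by a tree with maximum load $O(\log n/\log\log n)$.*

In Theorem 3.2, an item pays for every chain it meets. Here we hash the chains into a small pool of colors and join chains of equal color end to end. An item then pays once for the pool, and once for each collision among the chains it meets within a layer. Sets that are relevant only to rare items are handled recursively, at smaller width. The recursion requires a weighted statement.

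**LEMMA 4.2.** *Let $K\ge\max\{w,128\}$ be a power of two. Define $A_1=1$, $B_1=0$ and*
$$A_w=128w^4K^3A_{w-1}^2,\qquad B_w=2+2w+4wB_{w-1}.$$
*Let $F_1,\dots,F_J$ be up-sets of width at most $w$ whose union is $P$. Let $\mu_j>0$ be rational weights with $\sum_j\mu_j\le1$. Then some parent map $p$ satisfies*
$$\ell_p(F_j)\le A_w+B_w\log_K(1/\mu_j)\qquad\text{for all }j.$$

*Proof.* For $w=1$, use Lemma 2.2(d). For $w\ge2$, we use the following algorithm.

```
Algorithm 1: Build(P, weighted up-sets, w)
1  peel P into layers whose principal up-sets have width < w
2  for the odd layers, and separately for the even layers:
3      split each layer into cells
4      for each cell:
5          partition its heavy part into chains
6          hash these chains into colors
7          call Build on its light part, with width w − 1
8      join chains of equal color across layers
```

**Peeling layers (line 1).** Let $P_1$ consist of the elements whose principal up-set has width less than $w$. Remove it, define $P_2$ in the same way in the remaining poset, and continue. Maximal elements always qualify, so the process exhausts $P$. Each prefix $P_{\le i}=P_1\cup\dots\cup P_i$ is an up-set. We claim that
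$$x\in P_i\cap F_j\ \text{ and }\ y\in P_{\le i-2}\cap F_j\quad\Longrightarrow\quad x<y.\tag{3}$$
Indeed, $x$ was not placed in $P_{i-1}$, so ${\uparrow}x\setminus P_{\le i-2}$ contains an antichain of size $w$. This antichain lies in $F_j$, so $y$ is comparable with one of its members $a$. The up-set $P_{\le i-2}$ contains $y$ but not $a$. Hence $y>a\ge x$.

**Forming cells (lines 2–3).** Let $R_1,R_2,\dots$ be the layers of one parity, in order, and write $R_{<i}$ and $R_{\le i}$ for their prefix unions. By (3),
$$x\in R_i\cap F_j\quad\Longrightarrow\quad F_j\cap R_{<i}={\uparrow}x\cap R_{<i}.\tag{4}$$
For each $i$, group the indices $j$ by the value of $F_j\cap R_{<i}$. The *traces* of a group are the distinct sets $F_j\cap R_i$ that it produces, possibly including the empty set. Their union is the *cell* of the group. By (4), the cells of different groups are disjoint, so they partition $R_i$. Every trace is an up-set of its cell, of width at most $w$.

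Let $m_i(j)$ be the total weight of the indices $j'$ with $F_{j'}\cap R_{\le i}=F_j\cap R_{\le i}$. Within its group, give the trace $E=F_j\cap R_i$ the weight
$$\nu(E)=\nu_i(j)=m_i(j)/m_{i-1}(j).$$
The trace weights of a group sum to 1. Since $m_0(j)\le1$ and $m_i(j)\ge\mu_j$, telescoping gives
$$\sum_i\log_K(1/\nu_i(j))\le\log_K(1/\mu_j).\tag{5}$$

**Partitioning the heavy part (line 5).** Fix a cell $X$, and put $D=A_{w-1}$. A trace is *heavy* if $\nu(E)\ge K^{-D}$, and *light* otherwise. Let $H$ be the union of the heavy traces. There are at most $K^D$ of them, so $H$ has width at most $wK^D\le K^{2D}$.

Apply Lemma 3.3 to $H$ and the heavy traces, with all exponents equal to $D\log K$. Here $\Lambda\le7D\log K$, so each heavy trace meets at most $8wDK$ chains.

For an arbitrary trace $E$, the set $E\cap H$ is a union of at most $w$ principal up-sets of $H$. Each of these lies inside a heavy trace. Consequently, *every* trace meets at most $s=8w^2DK$ chains.

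**Hashing (line 6).** Color these chains independently and uniformly from $\{1,\dots,\kappa\}$, where $\kappa=s^2K$. Let $\operatorname{col}(E)$ be the number of chains that $E$ meets, minus the number of distinct colors among them. Exposing these colors one at a time shows that, for integers $t\ge1$,
$$\Pr[\operatorname{col}(E)\ge t]\le\binom st(s/\kappa)^t\le K^{-t}.$$
For $t=\lfloor\log_K(1/\nu(E))\rfloor+1$, this is strictly less than $\nu(E)$. The trace weights sum to 1, so some coloring satisfies
$$\operatorname{col}(E)\le\log_K(1/\nu(E))\qquad\text{for every trace }E.\tag{6}$$
Fix such a coloring. It is essential that (6) has no additive constant, since the number of layers may be linear in $|P|$.

**Recursing on the light part (line 7).** Let $Y=X\setminus H$. Heavy traces do not meet $Y$. For each light trace $E$, write $E\cap Y$ as a union of at most $w$ principal up-sets of $Y$, and give each of them the weight $\nu(E)/w$. These up-sets cover $Y$ and have total weight at most 1. They have width at most $w-1$, because $Y$ lies in a single layer. Apply the induction hypothesis to them.

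For a light trace, $\lambda=\log_K(1/\nu(E))$ exceeds $D=A_{w-1}\ge1$. By subadditivity and $w\le K$, the number of leaves of $E\cap Y$ is at most
$$w\big(A_{w-1}+B_{w-1}(1+\lambda)\big)\le w(1+2B_{w-1})\,\lambda.\tag{7}$$

**Joining chains (line 8).** In the chains of the heavy parts, map every non-top element to the next element of its chain. Now let $x\in R_i$ be the top of a chain of color $c$. Find the largest $i'<i$ for which ${\uparrow}x$ meets a chain of color $c$ in $R_{i'}$. Choose such a chain $C$, and map $x$ to the lowest element of ${\uparrow}x\cap C$. If there is no such $i'$, leave $p(x)$ undefined.

Fix $F_j$, and call its nonempty intersections with these chains *pieces*. A piece contains the top of its chain, and only its lowest element can be a leaf. Suppose that pieces of color $c$ occur in the layers $i_1<\dots<i_g$. By (4), the top of a color-$c$ piece in layer $i_{a+1}$ is mapped to the lowest element of a color-$c$ piece in layer $i_a$. Hence at least $g-1$ pieces of color $c$ contain no leaf.

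If layer $i_a$ has $z_a$ pieces of color $c$, this color therefore contributes at most $1+\sum_a(z_a-1)$ leaves. Summing over colors, the heavy parts contribute at most
$$\kappa+\sum_i\operatorname{col}(F_j\cap R_i).\tag{8}$$

**Summing up.** By (5)–(8) and Lemma 2.2(c), the layers of one parity contribute at most
$$\kappa+\big(1+w(1+2B_{w-1})\big)\log_K(1/\mu_j)$$
leaves to $F_j$. Since $2\kappa=A_w$, adding the two parities proves the lemma. ∎

*Proof of Theorem 4.1.* The recurrences give $A_w\le K^8A_{w-1}^2$ and $B_w+1\le4w(B_{w-1}+1)$. Hence $A_w\le K^{2^{w+2}}$ and $B_w\le4^ww!$.

Let $K$ be the largest power of two with $K^{2^{w+3}}\le\log n$. If $K<\max\{w,128\}$, then $n$ is bounded in terms of $w$, and Theorem 3.2 suffices. Otherwise $A_w\le\sqrt{\log n}$ and $\log K=\Omega(2^{-w}\log\log n)$.

Apply Lemma 4.2 to the $n$ principal up-sets of $Q$, each with weight $1/n$. They have width at most $w$, since each lies in some $Q_u$. Every $Q_u$ is a union of at most $w$ of them, so the load of $u$ is at most
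$$w(A_w+B_w\log_Kn)=O(\log n/\log\log n).$$

It remains to make line 6 deterministic. Given a partial coloring, the conditional probability that a trace violates (6) can be computed exactly, by dynamic programming on the number of distinct colors it has seen. These probabilities initially sum to less than 1. Color the chains one at a time, always keeping the sum below 1. All other steps take polynomial time, and the recursion has constant depth. ∎

## 5 RELATED WORK

The category tree model, the conflict-based approach and the per-item bounds come from [2]. The hardness of maximizing the score is studied in [10, 11]. We instead ask how far the bounds must be raised to cover an entire conflict-free input.

Closest to our work is the study of perfect phylogenies from mixed tumor samples. In our terms, its Minimum Conflict-Free Row Split problem minimizes the *sum* of the loads. The lower bound $w(u)$ goes back to Hajirasouliha and Raphael [12], and is expressed as a width in [3]. Hujdurović et al. proved NP-hardness, also by way of a coloring problem [13]. Later work [14] introduced the branching formulation, proved APX-hardness, and gave approximation ratios in terms of the height and the width of the containment order. It also proved a min–max theorem for chain partitions with monotone prices, of which our inequality (2) is a consequence. Baghirova, Galby and Milanič [3] solved the sum problem in polynomial time when the *whole* order has bounded width. Our guarantees hold for each item separately, and Theorem 4.1 restricts only the width at each item.

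Several of our tools have familiar precedents. For a rooted tree, Lemma 3.3 recovers the logarithmic bound of heavy-path decomposition [20], up to a constant. Exponential potentials are standard in load balancing [1], and Corollary 3.4 uses randomized rounding [19]. Peeling off a subposet of smaller width appears in Kierstead's online chain partitioning [15]. Hashing into a table of quadratic size follows [8], and the derandomization is the method of conditional expectations.

Felsner [7] showed that a poset of width $w$, revealed along a linear extension, can be partitioned online into $\binom{w+1}2$ chains. In our setting one tree must serve many overlapping up-sets, and Corollary 2.4 rules out any bound in terms of $w$ alone. Families of bounded width at each item have also been studied with respect to their size [16].

## 6 CONCLUSION

For exact covers with one branch per item, a pairwise conflict test is complete. For any fixed bound $r\ge2$, a test of any fixed order greater than $r$ guarantees $\Theta(\log n/\log\log n)$ branches in the worst case. Raising the order beyond $r+1$ thus improves only the constant. For two branches, a 2-SAT instance provides a complete test.

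Our results are worst-case bounds, and we have not evaluated the algorithms on catalog data. The constant in Theorem 4.1 is $w^{O(w)}$, while Theorem 2.6 shows that it cannot be $O(w)$. Its true growth remains open, as does the corresponding question for similarity thresholds below 1.
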